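# Minimax Optimality of Weighted $L_p$ Soft Bellman Residual Minimization with $k$ Next-State Samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** Weighted $L_p$ Bellman residual minimization approaches an $L_\infty$ guarantee as $p$ grows, but the natural unbiased estimate of its objective uses $p$ independent next states from one state-action pair. We show that no estimator avoids this cost. Suppose that $N$ pairs are drawn from a distribution with concentrability $C$, each with $k$ next states, and that a class of $2^d$ functions approximates the optimal Q-function within $\epsilon$. With $H=1/(1-\gamma)$ and any fixed $k$, the minimax error has order

$$H\min\Big\{1,\ \min_{p\le k,\ p\text{ even}}C^{1/p}\big(\epsilon+H(d/N)^{1/(2p)}\big)\Big\},$$

and $L_p$ residual minimization attains it. As $N\to\infty$, a Chebyshev polynomial determines the best quasi-optimality coefficient within a factor $1+O(1/k)$. Finally, error $O(H\epsilon)$ is attainable exactly when $k$ has order at least $\log C$, and with polynomially many pairs the threshold rises to $H/\epsilon$, up to a logarithm.

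## I. INTRODUCTION

A basic goal in solving Markov decision processes (MDPs) with function approximation is *quasi-optimality*: the error should be a bounded multiple of the best approximation error in the function class. Yang, Lim and Lee [1] pursue this goal by Bellman residual minimization (BRM) in a weighted $L_p$-norm. They bound the error of the exact minimizer with a coefficient that decreases to $(1+\gamma)/(1-\gamma)$ as $p\to\infty$. Their objective is computed from the transition model, so a large $p$ has no statistical cost.

In reinforcement learning the model is unknown. The squared residual already calls for two independent next states per pair, which is the double sampling problem [2], and the $p$-th power calls for $p$. This could be a defect of BRM that a better estimator removes. We show that it belongs to the estimation problem itself, and we determine what $k$ next states per pair can achieve.

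### A. Related Works

Error propagation in $L_p$-norms under concentrability is due to Munos [3]. Maillard et al. [4] and Duan, Jin and Li [5] analyze BRM with double sampling. In particular, [5, Theorem 4.1] gives the finite-horizon analogue of the $p=2$ term of our upper bound. For a single next state, Foster et al. [7] prove the conjecture of Chen and Jiang [6] that realizability and concentrability do not suffice for learning. We know of no earlier matching lower bound for $k\ge2$.

Stronger assumptions change the problem. Xie and Jiang [8] learn from single samples under pushforward concentrability. Amortila, Cao and Krishnamurthy [9] remove the amplification of $L_\infty$ misspecification by $\sqrt C$ in regression, and in offline reinforcement learning with approximate Bellman completeness. Our results show that without completeness no fixed $k$ removes the dependence on $C$. Optimal approximation factors for linear off-policy evaluation from single transitions are studied in [10].

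We borrow several techniques. Hiding reachable states among unreachable ones comes from [7]. Moment matching with Chebyshev polynomials is a standard statistical tool [11], [12], and it is applied to binomial mixtures in [13]. Section V uses value intervals in the spirit of [14]. Section VI combines filtered pairwise comparisons [8], [9] with a total-variance argument of the type in [15].

### B. Contributions

First, we determine the minimax error of value estimation and policy learning for every fixed $k$, jointly in $N,d,C,H,\epsilon$ (Theorems 4 and 8). Sampled $L_p$ residual minimization with a data-driven even exponent is optimal among all estimators. For $k=1$ we recover the impossibility in [7]. For every fixed $k\ge2$ and $\epsilon=0$, accuracy $\xi$ takes $\Theta(C^2H^8d/\xi^4)$ pairs, so the slow rate of double sampling cannot be improved.

Second, we locate the best quasi-optimality coefficient $K^*$ for the optimal return (Theorem 12). In particular, if $C\to\infty$ and $k/\ln C\to\kappa\in(0,\infty)$, then

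$$K^*\to\frac\gamma2\Big(1+\frac{1+\gamma}{1-\gamma}\cosh\frac1\kappa\Big).$$

Third, we give an estimator with error $O(H\epsilon)$ that uses polynomially many pairs and about $H/\epsilon$ next states per pair. This number is necessary up to a logarithm (Theorem 13 and Corollary 14). Estimating each residual to accuracy $\epsilon$ by Hoeffding's inequality would use $(H/\epsilon)^2$ next states.

The results are statistical, and we make no claim about running time. As in the first theorem of [7], our hard instances give weight to unreachable states. Their weights are uniform.

## II. PRELIMINARIES

### A. Notation

For a distribution $\nu$, let $\|f\|_{p,\nu}=(\mathbb E_\nu|f|^p)^{1/p}$. We write $[x]$ for the unit mass at $x$ and $|\alpha|$ for the mass of a measure $\alpha$. The set of even integers in $[2,k]$ is $\mathcal P_k$, and $\min\emptyset=\infty$. The notation $O(\cdot)$ hides universal constants.

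We use the following standard properties of the Chebyshev polynomial $T_p$ of even degree $p\ge2$. It is even, $T_p\ge-1$ on $\mathbb R$, and $T_p(\cos(i\pi/p))=(-1)^i$. On $[-1,1]$ we have $|T_p|\le1$ and $|T_p'|\le T_p'(1)$. On $[1,\infty)$ it is increasing and convex, satisfies $T_p(t)\le2^{p-1}t^p$, and has inverse

$$\tau_p(y)=\cosh\big(p^{-1}\operatorname{arccosh}y\big).$$

### B. Markov decision process

We consider finite MDPs with action sets $\mathcal A(s)$, transition kernel $P$, rewards $r(s,a,s')\in[-1,1]$ and discount $\gamma\in(0,1)$. Put $H=1/(1-\gamma)$ and write $x=(s,a)$. For a temperature $\lambda\ge0$ with $\lambda\ln|\mathcal A(s)|\le1$ for all $s$, define

$$V_Q(s)=\lambda\ln\sum_a\mathrm e^{Q(s,a)/\lambda},\qquad (F_\lambda Q)(x)=\mathbb E[r(x,s')+\gamma V_Q(s')\mid x],$$

where $V_Q(s)=\max_aQ(s,a)$ if $\lambda=0$. The fixed point of $F_\lambda$ is $Q^*$, and the residual of $Q$ is $\delta_Q=F_\lambda Q-Q$.

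For a policy $\pi$, let $P^\pi$ be its transition matrix on pairs and $Q^\pi$ its entropy-regularized Q-function [17]. Let $\pi_Q$ be the Boltzmann policy of $Q$, or a greedy policy if $\lambda=0$. Both $Q^*$ and $Q^\pi$ are bounded by $2H$.

The data are $N$ independent *records*. A record consists of a pair $x\sim w$ and $k$ independent next states $s_1',\dots,s_k'\sim P(\cdot\mid x)$ with their rewards. We write $\hat{\mathbb E}$ for the average over records. Given $x$, the variables

$$Y_j(Q)=r(x,s_j')+\gamma V_Q(s_j')-Q(x)$$

are independent with mean $\delta_Q(x)$. If $\|Q\|_\infty\le2H$, then $|Y_j(Q)|\le4H$.

### C. Definitions and lemmas

**Definition 1.** Fix $\gamma$, $C\ge1$, $\epsilon\ge0$ and an integer $d\ge1$. An *instance* consists of an MDP and temperature as above, an initial distribution $\rho$ on pairs, a positive distribution $w$ on pairs, and a class $\mathcal F$ of at most $2^d$ functions bounded by $2H$. We require the following.

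1. Starting from $\rho$, the law of the pair at any time under any policy, stationary or not, is at most $Cw$.
2. Some $Q^\circ\in\mathcal F$ satisfies $\|Q^\circ-Q^*\|_\infty\le\epsilon$.

An estimator knows everything except $P$, $r$ and $Q^\circ$. It may randomize and may return a function outside $\mathcal F$. Its *value loss* is $\|\hat Q-Q^*\|_{1,\rho}$ and its *policy loss* is $\mathbb E_\rho[Q^*-Q^{\hat\pi}]$. The minimax errors $\mathfrak R_{\rm val}$ and $\mathfrak R_{\rm pol}$ are the infima of the losses that can be guaranteed with probability $0.9$ on every instance. The number of states is unrestricted.

Our rates are expressed through

$$\Lambda(b)=\min\Big\{1,\ b,\ \min_{p\in\mathcal P_k}C^{1/p}\big(\epsilon+b\,(d/N)^{1/(2p)}\big)\Big\}.$$

The next lemma is the usual propagation bound [3] for the soft operator.

**Lemma 2.** *For any $Q,Q'$, there is a policy $\pi$ with*

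$$V_Q(s)-V_{Q'}(s)=\sum_a\pi(a\mid s)(Q-Q')(s,a)\quad\text{for all }s.\tag{1}$$

*For any $Q$, there is a policy $\pi$ with*

$$Q^*-Q=\sum_{t\ge0}(\gamma P^\pi)^t\delta_Q.\tag{2}$$

*On an instance, the value loss of $Q$ is at most $HC^{1/p}\|\delta_Q\|_{p,w}$, and the policy loss of $\pi_Q$ is at most twice this bound. Moreover, $\|\delta_{Q^\circ}\|_\infty\le(1+\gamma)\epsilon$.*

*Proof.* The map $Q\mapsto V_Q(s)$ is monotone and commutes with adding constants. Hence $V_Q(s)-V_{Q'}(s)$ lies between the minimum and maximum of $(Q-Q')(s,\cdot)$, which gives (1).

Applying (1) to $Q^*$ and $Q$ gives $\delta_Q=(I-\gamma P^\pi)(Q^*-Q)$. This proves (2) and the bound on $\delta_{Q^\circ}$. The regularized evaluation operator of $\pi_Q$ agrees with $F_\lambda$ at $Q$, so also $Q^{\pi_Q}-Q=\sum_t(\gamma P^{\pi_Q})^t\delta_Q$. Both loss bounds now follow from

$$\mathbb E_\nu|\delta_Q|\le\|\delta_Q\|_{p,\nu}\le C^{1/p}\|\delta_Q\|_{p,w}\quad\text{for }\nu\le Cw.\qquad\blacksquare$$

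**Lemma 3.** *Let $p\ge2$ be even and $t\ge1$. There are finitely supported nonnegative measures $\alpha_{p,t},\beta_{p,t}$, each of mass $(1+T_p(t))/2$, with the following properties. Both $\alpha_{p,t}-[t]$ and $\beta_{p,t}$ are nonnegative and supported in $[-1,1]$. The moments of $\alpha_{p,t}-\beta_{p,t}$ vanish through order $p$, and its moment of order $p+1$ is*

$$\omega_p(t)=\prod_{i=0}^p\big(t-\cos(i\pi/p)\big).$$

*Proof.* Let $\ell_i$ be the Lagrange polynomials at the nodes $x_i=\cos(i\pi/p)$, $0\le i\le p$. Since $t\ge1$, we have $(-1)^i\ell_i(t)\ge0$. Set

$$\alpha_{p,t}=[t]+\sum_{i\text{ odd}}|\ell_i(t)|\,[x_i],\qquad\beta_{p,t}=\sum_{i\text{ even}}\ell_i(t)\,[x_i].$$

Their difference $[t]-\sum_i\ell_i(t)[x_i]$ annihilates polynomials of degree at most $p$. Applying it to $1$ and $T_p$ gives $\sum_i\ell_i(t)=1$ and $\sum_i|\ell_i(t)|=T_p(t)$, which determines the masses. Applying it to the monic polynomial $\omega_p$ gives the last claim. $\blacksquare$

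## III. ERROR ANALYSIS FOR SAMPLED $L_{p,w}$ RESIDUAL MINIMIZATION

For $p\in\mathcal P_k$, the product $Y_1(Q)\cdots Y_p(Q)$ has mean $\|\delta_Q\|_{p,w}^p$, which is $p$ times the objective of [1]. We let the data choose the exponent. With $b_p=(4H)^p\sqrt{4pd/N}$, define

$$(\hat p,\hat Q)\in\mathop{\arg\min}_{p\in\mathcal P_k,\ Q\in\mathcal F}\ C^{1/p}\Big(\hat{\mathbb E}\big[Y_1(Q)\cdots Y_p(Q)\big]+b_p\Big)_+^{1/p}.\tag{3}$$

If $k=1$, return any member of $\mathcal F$. This estimator does not use $\epsilon$.

**Theorem 4.** *With probability at least $0.9$, the value loss of $\hat Q$ is at most $10H\Lambda(H)$ and the policy loss of $\pi_{\hat Q}$ is at most $20H\Lambda(H)$.*

*Proof.* Both losses are at most $4H$, so it suffices to treat the terms of $\Lambda(H)$ indexed by $p$. By Hoeffding's inequality, the average in (3) differs from its mean by more than $b_p$ with probability at most $2\mathrm e^{-2pd}$. The sum of these probabilities over $Q\in\mathcal F$ and even $p\ge2$ is below $0.1$.

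Outside this event, the objective in (3) lies between

$$C^{1/p}\|\delta_Q\|_{p,w}\qquad\text{and}\qquad C^{1/p}\big(\|\delta_Q\|_{p,w}+(2b_p)^{1/p}\big).$$

Also $(2b_p)^{1/p}=4H(16pd/N)^{1/(2p)}\le10H(d/N)^{1/(2p)}$. Comparing $(\hat p,\hat Q)$ with $(p,Q^\circ)$ therefore gives, for every $p\in\mathcal P_k$,

$$C^{1/\hat p}\|\delta_{\hat Q}\|_{\hat p,w}\le C^{1/p}\big(2\epsilon+10H(d/N)^{1/(2p)}\big).$$

Lemma 2 completes the proof. $\blacksquare$

A larger exponent lowers the floor $HC^{1/p}\epsilon$, but the bound reaches that floor only when $N$ has order $d(H/\epsilon)^{2p}$. We next show that every estimator faces the same tradeoff.

## IV. LIMITATION OF ARBITRARY ESTIMATORS

We build two MDPs in which most states have a hidden probability of jumping to an absorbing exit. Reachable states never jump. A record reveals only the first $k$ moments of the distribution of this probability, and matching these moments conceals which states are reachable.

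### A. Construction of the hard instances

Fix $\epsilon\ge0$ and $\Delta>0$ with

$$\epsilon\le\Delta\le\tfrac1{64}\min\{1,\gamma H/k\}.\tag{4}$$

Define

$$v=\frac{H\Delta+\epsilon}2,\quad\bar v=v-\epsilon,\quad r_0=(1-\gamma)v,\quad q(u)=\frac{\Delta-u}{\gamma(H-\bar v)},\quad q_\star=\frac1{8k}.$$

Then $0\le\bar v\le v\le H/64$, $0<r_0\le\Delta$, and $r_0+(1-\gamma)\bar v=\Delta$.

**Definition 5.** Finitely supported nonnegative measures $\alpha,\beta$ on $\mathbb R$ form an *admissible pair* if:

1. $0\le q(u)\le1$ at all their atoms;
2. $\alpha(\{\Delta\})\ge1/C$, $|\alpha|=|\beta|$, and $m:=(1-1/C)/2-|\alpha|\ge0$;
3. at every atom $u$ of $\beta$, the number $e_u:=u/(1+\gamma-\gamma q(u))$ satisfies $|e_u|\le\epsilon$.

Given an admissible pair, the MDP $M_+$ has $S$ states and one action, so $\lambda$ plays no role. There are four absorbing *exits* $y_+,y_+',y_-,y_-'$ with respective values

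$$v,\qquad v,\qquad H,\qquad2v-H+\frac{2r_0}{\gamma q_\star}.$$

The reward at an exit is $1-\gamma$ times its value. The other states are divided into the classes below, with one class $A_u$ per atom of $\alpha$ and classes $B_u,B_u'$ per atom of $\beta$. Moving to a class means moving to a uniformly chosen member.

| Class | Mass | Reward | Next state | Value |
|---|---|---|---|---|
| root | $1/C$ | $0$ | $A_\Delta$ | $\gamma v$ |
| $A_u$ | $\alpha(\{u\})$ | $r_0$ | $y_+$ with probability $q(u)$, else $A_u$ | $v$ |
| $B_u$ | $\beta(\{u\})$ | $-r_0$ | $y_-$ with probability $q(u)$, else $B_u'$ | $\bar v-e_u$ |
| $B_u'$ | $0$ | $(1-\gamma)(\bar v+e_u)$ | $B_u'$ | $\bar v+e_u$ |
| $E_\pm$ | $m$ each | $\pm r_0$ | $y_\pm$ and $y_\pm'$ with probability $q_\star$ each, else $E_\pm$ | $v$ |

As $S\to\infty$, every class size tends to infinity and its proportion tends to the listed mass. The root class and $A_\Delta$ each have at least $S/C$ states. We take $w$ uniform on all states and $\rho$ uniform on the root class.

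The MDP $M_-$ is obtained by negating all rewards and exchanging the names $y_+\leftrightarrow y_-$ and $y_+'\leftrightarrow y_-'$. States other than roots and exits are called *hidden*. We permute their names uniformly at random. Let $Q_\pm$ equal $\pm\bar v$ on hidden states, and equal the true values of $M_\pm$ on roots and exits. The objects $w$, $\rho$ and $Q_\pm$ do not depend on the permutation.

**Lemma 6.** *For every permutation, $M_+$ and $M_-$ are instances with $\mathcal F=\{Q_+,Q_-\}$. Their root values are $\gamma v$ and $-\gamma v$.*

*Proof.* By symmetry it suffices to treat $M_+$. Condition (4) gives $2r_0/(\gamma q_\star)\le H/4$, so all rewards lie in $[-1,1]$.

We check that the listed values solve the Bellman equation. For $A_u$ and $E_+$, the equation is $r_0+\gamma v=v$. For $E_-$, its right side is

$$-r_0+\gamma q_\star\Big(2v+\frac{2r_0}{\gamma q_\star}\Big)+\gamma(1-2q_\star)v=r_0+\gamma v=v.$$

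For $B_u$, with $q=q(u)$, it is

$$-r_0+\gamma qH+\gamma(1-q)(\bar v+e_u)=(\bar v-\Delta)+(\Delta-u)+\gamma(1-q)e_u=\bar v-e_u.$$

The other equations are immediate. Every hidden value is within $\epsilon$ of $\bar v$, so $\|Q_+-Q^*\|_\infty\le\epsilon$.

Since $q(\Delta)=0$, the state is uniform on $A_\Delta$ at all positive times. The sizes of the root class and of $A_\Delta$ then give concentrability $C$. $\blacksquare$

### B. Information in the records

A *reduced record* is a record in which the names of all states except the exits are erased. Let $\mathbb P_\pm$ be its limiting law under $M_\pm$ as $S\to\infty$. Put

$$\mathsf h^2=\sum\big(\sqrt{\mathbb P_+}-\sqrt{\mathbb P_-}\big)^2,\qquad\mu_l=\int u^l\,d(\alpha-\beta)(u).$$

**Lemma 7.** *For fixed $N$, the data can be simulated from the reduced records, without knowing the sign, with total variation error tending to zero as $S\to\infty$. If $\mu_1=\dots=\mu_k=0$, then $\mathbb P_+=\mathbb P_-$. If $m>0$, then*

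$$\mathsf h\le\sqrt{\mathrm e/m}\ \sum_{l=1}^k|\mu_l|\Big(\frac{32k}{\gamma H}\Big)^l.\tag{5}$$

*Proof.* With probability tending to one, no record starts at an exit or in a class of mass zero. Given their classes, the at most $N(k+1)$ hidden states in the data are independent uniform draws from sets of diverging size. They are therefore distinct with probability tending to one. On these events, the permutation makes their names a uniform list of distinct hidden states, whatever the reduced records are. Records starting at a root are recognized by reward zero, and the root's name is uniform. This describes the simulation.

Define the following laws on the outcomes (no exit, unprimed exit, primed exit):

$$\Gamma_q=(1-q,q,0),\qquad\Gamma_\star=(1-2q_\star,q_\star,q_\star).$$

Under $\mathbb P_+$, the outcome sequences of records with reward $r_0$ have measure

$$\int\Gamma_{q(u)}^{\otimes k}\,d\alpha(u)+m\Gamma_\star^{\otimes k}.$$

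For reward $-r_0$, the same formula holds with $\beta$. Under $\mathbb P_-$, the measures $\alpha$ and $\beta$ are exchanged. Root records have the same law in both cases.

Since $q$ is affine, we can write $\Gamma_{q(u)}^{\otimes k}=\sum_{l=0}^kX_lu^l$ with vector coefficients $X_l$. For each reward sign, the two measures then differ by $\pm X$, where $X=\sum_{l=1}^k\mu_lX_l$. This proves the second claim.

For the last claim, use the norm $\|X\|_\star^2=\sum_o|X(o)|^2/\Gamma_\star^{\otimes k}(o)$, where $o$ ranges over outcome sequences. We have

$$\mathsf h^2\le\sum\frac{(\mathbb P_+-\mathbb P_-)^2}{\mathbb P_++\mathbb P_-}\le\frac{\|X\|_\star^2}m.$$

For complex $u$ with $|u|=\gamma H/(32k)$, condition (4) and $H-\bar v\ge H/2$ give $|q(u)|\le q_\star$. Since $q_\star\le1/8$,

$$\big\|\Gamma_{q(u)}^{\otimes k}\big\|_\star^2\le\Big(\frac{(1+q_\star)^2}{1-2q_\star}+q_\star\Big)^k\le(1+7q_\star)^k\le\mathrm e.$$

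Cauchy's coefficient estimate gives $\|X_l\|_\star\le\sqrt{\mathrm e}\,(32k/(\gamma H))^l$, and (5) follows. $\blacksquare$

### C. Minimax lower bound

**Theorem 8.** *There is a universal $c_1>0$ such that, for all $\gamma\in[1/2,1)$, $C\ge16$, $\epsilon\ge0$ and $k,d,N\ge1$, both minimax errors satisfy*

$$c_1H\Lambda(H/k)\le\mathfrak R\le20H\Lambda(H).$$

*The lower bound holds with uniform weights and a class contained in the span of $d+1$ known features.*

*Proof.* The upper bound is Theorem 4. We first prove the lower bound for the value loss, assuming only $C\ge8$.

*Step 1: choice of measures.* Put $c=2^{-11}$, $\Delta=c\Lambda(H/k)$ and $\epsilon'=\min\{\epsilon,\Delta\}$. We use the construction with $\epsilon'$ in place of $\epsilon$, so (4) holds. Let $p_0$ be the largest $p\in\mathcal P_k$ with

$$\epsilon\ge(H/k)(d/N)^{1/(2p)},$$

and let $p_0=0$ if there is none.

If $p_0=0$, take $\alpha_0=[\Delta]$ and $\beta_0=[0]$. Otherwise $\epsilon'>0$. In that case put $t=\Delta/\epsilon'$, and let $\alpha_0,\beta_0$ be the images of $\alpha_{p_0,t},\beta_{p_0,t}$ under $u\mapsto\epsilon'u$. Obtain $\alpha$ and $\beta$ by adding to each of $\alpha_0$ and $\beta_0$ its reflection about zero, and dividing by $C$.

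If $p_0=0$ or $t=1$, then $|\alpha|=2/C\le1/4$. Otherwise $\epsilon'=\epsilon$, and the definition of $p_0$ gives $t\le2cC^{1/p_0}$. Hence

$$|\alpha|=\frac{1+T_{p_0}(t)}C\le\frac{(2t)^{p_0}}C\le(4c)^{p_0}\le\frac14.$$

Thus $m\ge1/8$. All atoms lie in $[-\Delta,\Delta]$, and those of $\beta$ lie in $[-\epsilon',\epsilon']$. The pair is therefore admissible.

*Step 2: distance between the laws.* Put $p_1=p_0+2$. Lemma 3 and symmetry give $\mu_l=0$ for $l<p_1$. If $p_0\ge2$ and $l\ge p_1$, then

$$|\mu_l|\le\frac2C\big(\Delta^l+T_{p_0}(t)(\epsilon')^l\big)\le\frac{2(1+2^{p_0})\Delta^l}C\le\frac{(2\Delta)^l}C.$$

The final bound is immediate if $p_0=0$.

If $p_1>k$, then $\mathsf h=0$. Otherwise the maximality of $p_0$ gives $\Delta\le2cC^{1/p_1}(H/k)(d/N)^{1/(2p_1)}$. Since $128k\Delta/H\le1/2$, inequality (5) yields

$$\mathsf h\le\frac5C\sum_{l\ge p_1}\Big(\frac{128k\Delta}H\Big)^l\le10(256c)^{p_1}\sqrt{\frac dN}\le\frac16\sqrt{\frac dN}.$$

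*Step 3: independent copies.* We use Assouad's argument. Take the disjoint union of $d$ copies with independent uniform signs and independent permutations. Let $w$ be uniform, and let $\rho$ be uniform on all roots. Let $\mathcal F$ consist of the $2^d$ functions that equal $Q_+$ or $Q_-$ on each copy. These functions depend affinely on the sign vector, so they lie in the span of $d+1$ features. By Lemma 6, every outcome is an instance.

A reduced record now also shows its copy. Changing one sign gives squared Hellinger distance $\mathsf h^2/d$ for one limiting reduced record, and at most $N\mathsf h^2/d\le1/36$ for $N$ of them. Total variation is at most Hellinger distance. By Lemma 7, the two data laws thus differ by at most $1/4$ in total variation when $S$ is large.

Consequently, at each root the sign of $\hat Q$, with ties broken arbitrarily, is wrong with probability at least $3/8$. The fraction of such roots has mean at least $3/8$, so it is at least $1/4$ with probability at least $1/6$. A wrong sign causes error at least $\gamma v\ge H\Delta/4$. On some instance, the value loss is therefore at least $H\Delta/16$ with probability at least $1/6>0.1$.

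*Step 4: policy loss.* Take $\lambda=0$ and perform the construction with $C/2$ in place of $C$. This reduces $\Lambda$ by at most a factor $\sqrt2$. In each copy add two known classes, each of the same size as the root class and with reward zero. States of the first class move to the root class, and $\rho$ is now uniform on these states. States of the second class are absorbing. Give each root a second action with reward zero that moves to the second class.

Extend $Q_\pm$ by the exact values and take $w$ uniform on pairs. For large $S$ there are at most $2S$ pairs per copy, so concentrability is at most $C$. Records from the new pairs do not depend on the signs.

Choosing an action at a root now amounts to guessing its sign. The policy loss is $\gamma^2v$ times the average probability of the wrong action. Step 3 applies to this average and gives loss at least $H\Delta/32$ with probability at least $1/6$. $\blacksquare$

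Since $\Lambda(H)\le k\Lambda(H/k)$, the bounds match for every fixed $k$. They match within a universal constant whenever an approximation term $C^{1/p}\epsilon$ determines the order of both.

The rate also holds, up to a logarithm, for the linear class $\{\Phi\theta:\|\Phi\theta\|_\infty\le2H\}$ with $d\ge2$ features. The lower bound follows from the last assertion of the theorem. For the upper bound, apply (3) to a $2H/N$-net, which needs at most $(3N)^d$ elements.

**Corollary 9.** *In Theorem 8, let $\epsilon=0$, $k\ge2$ and $0<\xi<c_1H/k$. Up to factors depending only on $k$, the number of records needed for value loss or policy loss $\xi$ is $C^2H^8d/\xi^4$.*

*Proof.* The term $p=2$ in Theorem 4 gives sufficiency. Conversely, if $\mathfrak R\le\xi$, then some $p\in\mathcal P_k$ satisfies

$$(C^2d/N)^{1/(2p)}\le\frac{k\xi}{c_1H^2}<1.$$

The same inequality then holds with $p=2$. $\blacksquare$

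## V. LIMITING ANALYSIS OF THE QUASI-OPTIMALITY COEFFICIENT

We now let $N\to\infty$ and seek the constant for estimating $J^*=\mathbb E_\rho Q^*$.

**Definition 10.** The coefficient $K^*=K^*(k,C,\gamma)$ is the infimum of all $K$ with the following property. For every $d$ and $\xi>0$, there are $N$ and an estimator such that, for every $\epsilon$ and every instance, $|\hat J-J^*|\le K\epsilon+\xi$ with probability at least $0.9$.

The upper bound replaces the power $\delta^p$ by a Chebyshev polynomial of the residual.

**Lemma 11.** *Let $p\ge2$ be even, let $\nu\le Cw$ be a distribution, and let $\zeta\ge0$. If $\mathbb E_wT_p(f)\le1+2\zeta$, then*

$$\mathbb E_\nu|f|\le\tau:=\tau_p\big(2C(1+\zeta)-1\big).$$

*Proof.* Since $1+T_p\ge0$, a change of measure gives $\mathbb E_\nu T_p(f)\le2C(1+\zeta)-1=T_p(\tau)$. We have $T_p'\le T_p'(\tau)$ on $[0,\tau]$ and $T_p'\ge T_p'(\tau)>0$ on $[\tau,\infty)$. As $T_p$ is even,

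$$T_p(u)\ge T_p(\tau)+T_p'(\tau)(|u|-\tau)\quad\text{for all }u\in\mathbb R.$$

Substitute $u=f$ and integrate against $\nu$. $\blacksquare$

**Theorem 12.** *Let $\gamma\in(0,1)$, $C>3$, $k\ge2$ and $p=2\lfloor k/2\rfloor$. Then*

$$\frac\gamma2\Big(1+\frac{1+\gamma}{1-\gamma}\,\tau_p(C-2)\Big)\le K^*\le\frac\gamma2\Big(1+\frac{1+\gamma}{1-\gamma}\,\tau_p(2C-1)\Big).$$

*The upper bound does not require knowledge of $\epsilon$. The lower bound holds even when $\epsilon$ is known and $|\mathcal F|=2$.*

*Proof. Upper bound.* We may assume $\epsilon\le4H$. Fix $\zeta>0$, and let $\eta$ range over $\zeta,2\zeta,\dots,\lceil8H/\zeta\rceil\zeta$.

The quantity $\mathbb E_wT_p(\delta_Q/\eta)$ has a bounded unbiased estimator, obtained by replacing each power $\delta_Q^j$ by $Y_1(Q)\cdots Y_j(Q)$. The quantity $G(Q)=\mathbb E_\rho F_\lambda Q$ has the unbiased estimator

$$\frac{\rho(x)}{w(x)}\big(Q(x)+Y_1(Q)\big),$$

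which is bounded because $\rho\le Cw$. For $N$ depending only on $\zeta,d,k,C,\gamma$, all these empirical averages are within $\zeta$ of their means with probability $0.9$. We work on this event.

Accept $(Q,\eta)$ if the estimate of $\mathbb E_wT_p(\delta_Q/\eta)$ is at most $1+\zeta$. By (2),

$$J^*-G(Q)=\sum_{t\ge1}\gamma^t\,\mathbb E_\rho(P^\pi)^t\delta_Q.$$

With $\tau$ as in Lemma 11, every accepted pair therefore gives an interval containing $J^*$, namely

$$\hat G(Q)\pm(\gamma H\tau\eta+\zeta).$$

Return the midpoint of the intersection of these intervals.

Some grid point $\eta$ lies in $[(1+\gamma)\epsilon,(1+\gamma)\epsilon+\zeta]$, and $(Q^\circ,\eta)$ is accepted. Since $|G(Q^\circ)-J^*|\le\gamma\epsilon$, its interval lies within distance

$$b=\gamma\epsilon+2\zeta+\gamma H\tau\big((1+\gamma)\epsilon+\zeta\big)$$

of $J^*$. The intersection thus has its left endpoint in $[J^*-b,J^*]$ and its right endpoint in $[J^*,J^*+b]$. Its midpoint has error at most $b/2$. As $\zeta\to0$, this tends to the claimed coefficient times $\epsilon$, uniformly for $\epsilon\le4H$.

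*Lower bound.* Fix $1<t<\tau_p(C-2)$ and $0<\gamma'<\gamma$. The measures $\alpha_{p,t}$ and $\beta_{p,t}$ have mass less than $(C-1)/2$. For $t'>1$, add to them, respectively, the reflections of $\alpha_{p,t'}$ and $\beta_{p,t'}$ multiplied by $\omega_p(t)/\omega_p(t')$.

Reflection changes the sign of odd moments. The resulting measures therefore have equal moments through order $p+1\ge k$. The added mass tends to zero as $t'\to\infty$, since $\deg\omega_p>\deg T_p$. Fix $t'$ so that the total mass remains below $(C-1)/2$.

Divide both measures by $C$, dilate them by $(1+\gamma')\epsilon$, and put $\Delta=t(1+\gamma')\epsilon$. All atoms are at most $\Delta$, and $q(u)\to0$ at every atom as $\epsilon\to0$. Hence, for a sufficiently small fixed $\epsilon>0$, condition (4) holds and the pair is admissible.

By Lemma 7, for every $N$ the total variation distance between the data laws under $M_+$ and $M_-$ tends to zero as $S\to\infty$. Their returns are $\pm\gamma v$. On some instance, any estimator thus has error at least

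$$\gamma v=\frac\gamma2\Big(1+\frac{1+\gamma'}{1-\gamma}\,t\Big)\epsilon$$

with probability at least $1/2-o(1)$. Let $\xi\to0$ in Definition 10, and then let $\gamma'\uparrow\gamma$ and $t\uparrow\tau_p(C-2)$. $\blacksquare$

The two bounds differ by a factor of at most $10^{1/p}$, because

$$\operatorname{arccosh}(2C-1)-\operatorname{arccosh}(C-2)\le\ln\frac{4C-2}{C-2}\le\ln10.$$

If $C\to\infty$ and $k/\ln C\to\kappa$, both values of $\tau_p$ tend to $\cosh(1/\kappa)$. This proves the limit in Section I. The factor $C^{1/p}$ in the $L_p$ bound tends to the larger number $\mathrm e^{1/\kappa}$.

## VI. AN ALGORITHM FOR MANY NEXT STATES

The statistical scale in the lower bound of Theorem 8 is $H/k$, whereas averaging $k$ draws has noise $H/\sqrt k$. We show that the smaller scale gives the correct threshold for quasi-optimality. The estimator compares two functions only on records where their residuals certifiably differ.

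> **Algorithm 1: Filtered residual comparison**
>
> Set $b=8H$, $\eta=2\min\{\epsilon,4H\}$ and $\kappa=\sqrt{2\ln(2N)/(k-2)}$.
>
> 1. For each ordered pair $Q,Q'\in\mathcal F$ and each record, compute the mean $\hat z$ and the unbiased sample variance $\hat\sigma^2$ of $Y_j(Q')-Y_j(Q)$ over $j=1,\dots,k-1$.
> 2. Put $\hat r=\kappa\hat\sigma+2b\kappa^2$ and $\psi=\operatorname{sgn}(\hat z)\mathbf 1\{|\hat z|>2\eta+\hat r\}$.
> 3. Compute $\hat{\mathcal E}(Q,Q')=\hat{\mathbb E}\big[-\psi Y_k(Q)-\eta|\psi|\big]$.
> 4. Return $\hat Q\in\arg\min_Q\max_{Q'}\hat{\mathcal E}(Q,Q')$.

We use the following result [16, Theorem 10]. For $n\ge2$ i.i.d. variables in an interval of length $b$, with standard deviation $\sigma$, and any $\ell>0$,

$$\Pr\big(|\hat\sigma-\sigma|>b\sqrt{2\ell/(n-1)}\big)\le2\mathrm e^{-\ell}.\tag{6}$$

**Theorem 13.** *For $\gamma\ge1/2$ and all $k,d,N\ge1$,*

$$\mathfrak R_{\rm val}=O\Big(H\epsilon+\frac{H^2\ln(2N)}k+H^{3/2}C^{1/2}(d/N)^{1/4}\Big).$$

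*Proof.* If $k<32H\ln(2N)$, any member of $\mathcal F$ satisfies the bound. Otherwise run Algorithm 1, and note that $\kappa^2\le4\ln(2N)/k\le1/(8H)$.

*Step 1: the filter.* Fix $Q,Q'$. Let $z=\delta_{Q'}-\delta_Q$, and let $\sigma^2(x)$ be the conditional variance of $Z=Y_1(Q')-Y_1(Q)$. Given $x$, the variable $Z$ lies in an interval of length $b$, and $|z|\le b$. Define

$$\vartheta=4\eta+6b\kappa^2,\qquad\mathcal D=\{x:|z(x)|>\vartheta+2\kappa\sigma(x)\}.$$

Apply Bernstein's inequality and (6) with $\ell=\ln(2N)$. With conditional probability at least $1-2/N$,

$$|\hat z-z|\le\kappa\sigma+b\kappa^2\le\hat r\le\kappa\sigma+3b\kappa^2.$$

On this event, $\psi\ne0$ implies $\psi z>2\eta$. Moreover, $x\in\mathcal D$ implies $|z|>4\eta+2\hat r$, so $\psi=\operatorname{sgn}z$. Thus

$$\psi z-2\eta|\psi|-\tfrac12|z|\mathbf 1_{\mathcal D}\ge0.$$

Outside the event, the left side is at least $-4b$.

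Let $\mathcal E$ be the expectation of $\hat{\mathcal E}$. The last draw is independent of $\psi$ given $x$, and exchanging $Q,Q'$ changes the sign of $\psi$. Hence

$$\mathcal E(Q,Q')+\mathcal E(Q',Q)=\mathbb E\big[\psi z-2\eta|\psi|\big]\ge\tfrac12\mathbb E_w\big[|z|\mathbf 1_{\mathcal D}\big]-\frac{8b}N.\tag{7}$$

*Step 2: the selected function.* Since $\|\delta_{Q^\circ}\|_\infty\le\eta$, we have $\mathcal E(Q^\circ,Q')\le0$ for all $Q'$. By Hoeffding's inequality, with probability $0.9$ all of the at most $4^d$ statistics $\hat{\mathcal E}$ are within $O(H\sqrt{d/N})$ of their means. The choice of $\hat Q$ then gives $\mathcal E(\hat Q,Q^\circ)\le O(H\sqrt{d/N})$. From now on take $(Q,Q')=(\hat Q,Q^\circ)$. By (7),

$$\mathbb E_w\big[|z|\mathbf 1_{\mathcal D}\big]=O\big(H\sqrt{d/N}\big).\tag{8}$$

*Step 3: cancellation of the variance.* Put $g=Q-Q'$ and choose $\pi$ by (1). Since $g(x)-Z=\gamma(V_Q-V_{Q'})(s_1')$, Jensen's inequality gives

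$$\gamma^2P^\pi g^2\ge\mathbb E\big[(g-Z)^2\mid x\big]=(g-z)^2+\sigma^2.$$

Therefore

$$g^2\le\gamma^2P^\pi g^2+2|g||z|-\sigma^2.$$

On $\mathcal D$, the last two terms sum to at most $8H|z|$. Outside $\mathcal D$, they sum to at most

$$2\vartheta|g|+4\kappa\sigma|g|-\sigma^2\le2H\vartheta^2+\frac{g^2}{2H}+4\kappa^2g^2\le2H\vartheta^2+(1-\gamma)g^2.$$

Moving $(1-\gamma)g^2$ to the left and dividing by $\gamma\ge1/2$ gives, at every pair,

$$g^2\le\gamma P^\pi g^2+4H\vartheta^2+16H|z|\mathbf 1_{\mathcal D}.$$

Iterating and using concentrability, we obtain

$$\mathbb E_\rho g^2\le4H^2\vartheta^2+16H^2C\,\mathbb E_w\big[|z|\mathbf 1_{\mathcal D}\big].$$

The result follows from (8), from $\vartheta=O(\epsilon+H\ln(2N)/k)$, and from $\|\hat Q-Q^*\|_{1,\rho}\le\|g\|_{2,\rho}+\epsilon$. $\blacksquare$

**Corollary 14.** *Let $\gamma\ge1/2$, $C\ge16$ and $0<\epsilon\le1$. Then $\mathfrak R_{\rm val}=O(H\epsilon)$ in each of the following cases:*

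1. $k\ge\ln C+2$ *and* $N\ge d(H/\epsilon)^{2\ln C+4}$;
2. $k\ge(H/\epsilon)\ln(2N)$ *and* $N\ge C^2H^2d/\epsilon^4$.

*Conversely, suppose that $\mathfrak R_{\rm val}\le c_1KH\epsilon$, where $K\ge2$ and $K\epsilon<\min\{1,H/k\}$. Then*

$$k\ge\frac{\ln C}{\ln K},\qquad N\ge d\Big(\frac H{Kk\epsilon}\Big)^{2\ln C/\ln K}.\tag{9}$$

*Proof.* For the first case, apply Theorem 4 with an even $p\in[\ln C,\ln C+2]$. The second case follows from Theorem 13.

For the converse, Theorem 8 gives some $p\in\mathcal P_k$ with

$$C^{1/p}\big(\epsilon+(H/k)(d/N)^{1/(2p)}\big)\le K\epsilon.$$

The first summand forces $p\ge\ln C/\ln K$. The second forces $N\ge d(H/(Kk\epsilon))^{2p}$, and the base of this power exceeds one. $\blacksquare$

The second case is optimal in $k$ up to the logarithm. To see this, fix $K\ge2$ and $n\ge1$, and take $d=1$, $\epsilon<1/K$ and $C=H/\epsilon\ge16$. By (9), error $c_1KH\epsilon$ with $N\le C^n$ requires $k\ge K^{-1-n/2}H/\epsilon$.

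There are therefore three thresholds in the number of next states per pair. Two are necessary and sufficient for consistency under realizability, uniformly in the number of states. Order $\log C$ is necessary and sufficient for quasi-optimality with a coefficient independent of $C$. Order $H/\epsilon$, up to a logarithm, is necessary and sufficient to reach that guarantee with polynomially many pairs.
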